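\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,bm}

\newtheorem{Fact}{Fact}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\setB}{\mathcal{B}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\setP}{\mathcal{P}}
\newcommand{\setR}{\mathcal{R}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bS}{{\bm S}}
\newcommand{\bT}{{\bm T}}
\newcommand{\ba}{{\bm a}}
\newcommand{\bd}{{\bm d}}
\newcommand{\be}{{\bm e}}
\newcommand{\bg}{{\bm g}}
\newcommand{\bs}{{\bm s}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\bx}{{\bm x}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bone}{{\bm 1}}
\newcommand{\bzero}{{\bm 0}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
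\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\LARGE The Cost of Facet Enumeration: Sharp Bounds for Maximum Volume Inscribed Ellipsoid Factorization via Pixel Purity}\\
~\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The maximum volume inscribed ellipsoid (MVIE) framework of Lin, Wu, Ma, Chi and Wang recovers a rank-$N$ simplex-structured matrix factorization without pure pixels, provided that the uniform pixel purity level $\gamma$ exceeds $1/\sqrt{N-1}$.
It starts by listing the facets of the data convex hull.
Its authors suggested that costly instances may be rare, and asked whether fewer facets could be generated.
We prove a lower bound on the number of facets that holds for \emph{every} instance.
Let the abundance vectors have norm at most a constant $r<1$, and put $k=(N-1)(N\gamma^2-1)$, so that the recovery threshold is $k=1$.
After any sufficiently small perturbation into general position, the hull has at least $(N/k)^{(1-o(1))k/r^2}$ facets if $1\le k=o(N)$.
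It has $2^{\Omega(N)}$ facets as soon as $\gamma$ exceeds the threshold by a constant factor.
The same bounds hold for every triangulation of the boundary of the noiseless hull.
We also construct instances which show that the exponent $k/r^2$ is asymptotically exact when $k\to\infty$ and $k=N^{o(1)}$, correct to within an additive $1$ when $k$ is fixed, and correct to within a factor $2$ when $k\to\infty$ and $k=o(N)$.

\bigskip
\noindent
{\bf Index Terms:} maximum volume inscribed ellipsoid, simplex-structured matrix factorization, facet enumeration, pixel purity, triangulation, Gaussian measure
\end{abstract}

\section{Introduction}

Suppose that we observe $L$ points, each a convex combination of $N$ unknown vectors, and that we wish to find those vectors.
This is \emph{simplex-structured matrix factorization (SSMF)}.
In hyperspectral unmixing the points are pixels, the unknown vectors are spectral signatures, and the weights are abundances.
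When every signature occurs as a pure pixel, the convex hull of the data is a simplex and has $N$ facets.
The question of this paper is how many facets the hull must have when all pixels are mixed, but are spread widely enough to determine the signatures.

The question comes from the \emph{maximum volume inscribed ellipsoid (MVIE)} framework of Lin, Wu, Ma, Chi and Wang \cite{mvie}.
They proved that the signatures can be read off the largest ellipsoid in the data hull, under the same condition that had been shown to guarantee the success of the minimum volume enclosing simplex \cite{mves}.
Once the facets of the hull are listed, finding the ellipsoid is a convex problem with one second-order cone constraint per facet.
The number $K$ of facets therefore governs the cost of the method.
In \cite{mvie} the known hard inputs for facet enumeration are likened to the Klee--Minty cubes, with the suggestion that they should seldom arise.
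The experiments there nevertheless produce up to about half a million facets at $N=8$, and the first open question of \cite{mvie} is how to generate fewer.

We show that no special construction is needed to make $K$ large.
A large $K$ follows from the two properties for which MVIE was designed: the pixels are mixed, and they are well spread.
Our main result bounds $K$ from below in terms of these two properties alone, for every data set in general position, and it tolerates noise of size a constant fraction of the inscribed ellipsoid.
Our second result is a set of constructions that attain the exponent in the bound.
For a fixed cap $r<1$ on the purity of the pixels, the two results say that a polynomial number of facets is possible exactly in the window $\gamma=1/\sqrt{N-O(1)}$ next to the recovery threshold.

Section~\ref{sec:model} gives the model and reviews earlier work.
The results are stated in Section~\ref{sec:main}.
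The lower bound is proved in Section~\ref{sec:lower} and the constructions are given in Section~\ref{sec:upper}.
Section~\ref{sec:conclusion} lists what remains open.

We write $\be_i$ for the $i$th unit vector, $\bone$ for the all-one vector, and $\bone_J$ for the indicator vector of an index set $J$;
$\bw(J)=\sum_{j\in J}w_j$;
$\|\cdot\|$ is the Euclidean norm and $\setB_n$ is the unit ball of $\Rbb^n$;
$\conv$, $\aff$ and $\vol$ stand for convex hull, affine hull and volume;
$\Gamma$ is the standard Gaussian measure on $\Rbb^n$;
$\varphi$ and $\Phi$ are the standard normal density and distribution function;
logarithms are natural.
A polytope is simplicial if all its facets are simplices.

\section{Data Model and Related Work}\label{sec:model}

\subsection{Model}

Throughout, $N\ge3$ and
\[
n=N-1,\qquad \Delta=\conv\{\be_1,\ldots,\be_N\},\qquad \bd=\tfrac1N\bone,\qquad \beta=\frac1{\sqrt{N(N-1)}}.
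\]
The simplex $\Delta$ has center $\bd$, inradius $\beta$ and circumradius $n\beta$, and $\|\bs-\bd\|^2=\|\bs\|^2-1/N$ on its affine hull.
The noiseless data are
\[
\bx_i=\bA\bs_i,\qquad i=1,\ldots,L,
\]
where $\bA\in\Rbb^{M\times N}$ has full column rank and the columns $\bs_i$ of $\bS$ lie in $\Delta$.
The uniform pixel purity level \cite{mves} is
\[
\gamma=\max\{t\le1 \mid \Delta\cap t\setB_N\subseteq\conv\{\bs_1,\ldots,\bs_L\}\}.
\]
It is convenient to measure the spread in units of the inradius. Let
\[
\setR_k=\{\bs\in\Delta \mid \|\bs-\bd\|^2\le k\beta^2\}.
\]
For $k\ge1$ and $0<r<1$, we call $\bS$ a \emph{$(k,r)$-instance} if
\begin{itemize}
\item[(A1)] $\setR_k\subseteq\conv\{\bs_1,\ldots,\bs_L\}$;
\item[(A2)] $\|\bs_i\|\le r$ for all $i$.
\end{itemize}
The cap $r$ is the parameter that controls purity in the simulations of \cite{mvie}.
Every data set without pure pixels satisfies (A2) for some $r<1$.
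Given (A2), assumption (A1) is equivalent to
\[
k\le(N-1)(N\gamma^2-1).
\]
Thus $\gamma=1/\sqrt{N-1}$ corresponds to $k=1$, and $\gamma=1/\sqrt{N-j}$ to $k=j(N-1)/(N-j)$, and $\gamma=\sqrt{c/N}$ to $k=(c-1)(N-1)$.

An \emph{$\epsilon$-perturbation} of the data is a family of points
\begin{equation}\label{eq:noise}
\tilde\bx_i=\bA(\bs_i+\bv_i),\qquad \bone^T\bv_i=0,\qquad \|\bv_i\|\le\epsilon\beta.
\end{equation}
Keeping the noise inside $\aff\{\ba_1,\ldots,\ba_N\}$ is no restriction here, since facets are enumerated only after the data have been reduced to dimension $N-1$.
The perturbation is in \emph{general position} if any $N$ of the points are affinely independent.
This has probability one when the noise has a joint density, and it makes the hull simplicial.
Facet counts are affine invariants, so $\bA$ plays no part in the proofs.

\subsection{Maximum Volume Inscribed Ellipsoid}

Let $\setX=\conv\{\bx_1,\ldots,\bx_L\}$. The MVIE framework rests on the following result.

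\begin{Theorem}{\rm\cite{mvie}}\label{thm:mvie}
If $\gamma>1/\sqrt{N-1}$, then the largest ellipsoid in $\setX$ is $\setE^\star=\bA\setR_1$, and it meets the relative boundary of $\setX$ exactly at the $N$ points $\frac1{N-1}\sum_{j\ne i}\ba_j$.
\end{Theorem}

These contact points determine $\bA$ up to the order of its columns.
To find them, the algorithm of \cite{mvie} lists all facets of the hull with a routine such as QuickHull \cite{quickhull}.
Note that the bound in \eqref{eq:noise} says that the noise lies in a centered copy of $\setE^\star$ scaled by $\epsilon$.

A lower bound on $\gamma$ is equivalent to the expanded sufficiently scattered condition, under which Barbarino, Gillis and Saha \cite{bgs} prove that minimum volume factorization is robust to noise.
Their guarantees improve as $\gamma$ moves away from the threshold, and we will see that the unavoidable number of facets grows as it does so.
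Other facet-based methods \cite{gezou,abdolali} look for facets that carry many data points, under different assumptions.
We know of no earlier lower bound on $K$ in terms of $\gamma$ and $r$.

\subsection{Counting Facets and Simplices}

Avis, Bremner and Seidel \cite{abs} exhibited particular families of polytopes that have few facets but only large triangulations, and that therefore defeat triangulating convex hull algorithms.
Among bounds valid for whole classes of polytopes, B\'ar\'any and Lov\'asz \cite{bl} showed that a centrally symmetric simplicial $n$-polytope has at least $2^n$ facets.
The bound closest to our setting is that of Figiel, Lindenstrauss and Milman.

\begin{Theorem}{\rm\cite{flm,milo1}}\label{thm:flm}
There is an absolute constant $c>0$ such that every polytope $\setP$ with $\setB_n\subseteq\setP\subseteq\sqrt n\,\setB_n$, having $V$ vertices and $K$ facets, satisfies $\log V\cdot\log K\ge cn$.
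\end{Theorem}

Barvinok \cite{barvinok} sharpened this when one of the two counts is linear in $n$, and Milo \cite{milo2} studied its tightness.
With outer radius $R$ the same argument gives $\log V\cdot\log K\ge cn^2/R^2$.
A data hull has $R=rn$, and a simplicial one has $V\le K$, so this yields only $\log K\ge\sqrt c/r$.
That bound does not grow with $N$.
Nor does it grow with $\gamma$, because the inradius of $\conv\{\bs_1,\ldots,\bs_L\}$ equals $\beta$ however far $\gamma$ is above the threshold.

\section{The Number of Facets}\label{sec:main}

Our lower bound applies whenever the boundary of the hull is presented as a list of simplices.
This covers the facets of data in general position.
With $\epsilon=0$, it also covers the output of any routine that triangulates the facets of noiseless data.

\begin{Theorem}\label{thm:lower}
Let $\bS$ be any $(k,r)$-instance, and let $\tilde\setX$ be the convex hull of any $\epsilon$-perturbation of the data, where $0\le\epsilon<1$ and
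\[
\rho=\frac{r+\epsilon/(N-1)}{1-\epsilon}<1.
\]
Suppose that the relative boundary of $\tilde\setX$ is a union of $K$ simplices of dimension $N-2$. Put
\[
m=\frac{k}{\rho^2},\qquad W=\frac{(1-\rho)N}{4m}.
\]
Then the following hold.
\begin{itemize}
\item[(a)] If $W\ge1$, then
$\displaystyle 2K\ge\left(\frac{W}{(1+2\log W)^{3/2}}\right)^{m}$.
\item[(b)] In all cases, $\log(2K)\ge\min\{m/2,\ (1-\rho)N/32\}$.
\item[(c)] If $k\ge2(N-1)$, which corresponds to $\gamma\ge\sqrt{3/N}$, then $2K\ge\rho^{-(N-1)}$.
\end{itemize}
\end{Theorem}

For example, fix $\delta>0$ and fix $r,\epsilon$ with $r+\epsilon<1$.
By (b), every instance with $\gamma\ge(1+\delta)/\sqrt{N-1}$ has $K=2^{\Omega(N)}$.
For heavily mixed data, with $r=O(1/\sqrt N)$, the same conclusion holds already at the threshold.

To say how tight these bounds are, let $K^\star(N,k,r)$ be the least $K$ with the following property:
some $(k,r)$-instance has, for every $\epsilon>0$, an $\epsilon$-perturbation in general position whose hull has at most $K$ facets.
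The number $L$ of data points is not restricted.

\begin{Theorem}\label{thm:upper}
Let $k\ge1$ and $0<r<1$, and let $p,b,j$ denote positive integers.
\begin{itemize}
\item[(a)] If $p\le N/2$, $b\le N$ and $k/p+1/b\le r^2$, then $K^\star(N,k,r)\le(N+1)^p(4bp)^{2bp}$.
\item[(b)] If $p\le N$ and $\big(\sqrt{k/p}+p/N\big)^2+1/\lfloor N/p\rfloor\le r^2$, then $K^\star(N,k,r)\le N\binom{N+p}{p}^2$.
\item[(c)] If $j\ge1/r^2$ and $k\le(N-1)(N/j^2-1)$, then $K^\star(N,k,r)\le Nj^{N-1}$.
\end{itemize}
\end{Theorem}

Together the two theorems determine the growth of $K^\star$.

\begin{Corollary}\label{cor:main}
Fix $0<r<1$, let $N\to\infty$, and write $K^\star=K^\star(N,k,r)$ and $j=\lceil1/r^2\rceil$.
\begin{itemize}
\item[(a)] If $k\ge1$ is fixed, then $N^{k/r^2-o(1)}\le K^\star\le O\big(N^{\lfloor k/r^2\rfloor+1}\big)$.
\item[(b)] If $k\to\infty$ and $k=N^{o(1)}$, then
\[
K^\star=N^{(1+o(1))\,k/r^2}.
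\]
\item[(c)] If $k\to\infty$ and $k=o(N)$, then $(N/k)^{(1-o(1))k/r^2}\le K^\star\le(N/k)^{(2+o(1))k/r^2}$.
\item[(d)] If $k=\Omega(N)$ and $k\le(N-1)(N/j^2-1)$, then $K^\star=2^{\Theta(N)}$.
\end{itemize}
\end{Corollary}

The upper limit on $k$ in (d) corresponds to $\gamma=1/j$.
The corollary therefore covers all purity levels from the recovery threshold up to a constant.
We add three remarks.

\begin{enumerate}
\item \emph{A hull with few facets can be unstable.}
Take the $\binom N2$ pixels $(\be_i+\be_l)/2$, $i<l$, with $N\ge12$.
Their hull is $\{\bs\in\Delta\mid s_i\le1/2\ \forall i\}$, which has $2N$ facets, $r=1/\sqrt2$ and $\gamma\ge1/2$.
So the hypothesis on simplices in Theorem~\ref{thm:lower} cannot be dropped.
But by part (c), every sufficiently small perturbation into general position raises the number of facets to at least $2^{(N-3)/2}$.
Here the easy instance is the exceptional one, which is the reverse of the Klee--Minty analogy.

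\item \emph{Discarding pixels has limited effect.}
One might try to generate fewer facets by thinning out the data.
Any subset of the pixels whose hull still contains $\setE^\star$ is a $(1,r)$-instance.
However it is selected, it leaves at least $N^{1/r^2-o(1)}$ simplices for fixed $r$, and $2^{\Omega(N)}$ for $r=O(1/\sqrt N)$.

\item \emph{Scope.}
Theorem~\ref{thm:lower} is unconditional, and it bounds the output of facet enumeration and hence the size of the convex problem in \cite{mvie}.
It is not a lower bound for methods that never list the facets.
Its content is asymptotic, and it is not meant to predict the counts observed in \cite{mvie} for $N\le8$.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

A classical way to bound the size of a triangulation is to divide the measure of the body by the largest measure of a simplex in it, for a well-chosen measure; see \cite{smith,glazyrin} for the cube.
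When the body contains a large ball, solid angle is a suitable measure, and B\"or\"oczky's theorem on spherical simplices \cite{boroczky} identifies the extremal simplex.
That route is available for $k=1$.
The difficulty for $k>1$ is that the hull contains only the part of a ball that lies in $\Delta$.
The proof has to use the gap between $\Delta$ and the simplices allowed by (A2).

We use a Gaussian measure conditioned on $\Delta$, with a variance chosen in terms of $K$ itself.
If $K$ is small, a union bound over the facets, as in \cite{flm,barvinok}, shows that the hull carries half of this measure even when the variance is large.
At a large variance, however, each simplex of mixed pixels carries only a tiny part of it.
The two estimates give an inequality with $K$ on both sides, which we then solve.

\subsection{Normalization}

Identify $\aff\Delta$ isometrically with $\Rbb^n$, placing $\bd$ at the origin, and divide all lengths by $\beta$.
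Then $\Delta$ becomes a regular simplex of inradius $1$ and circumradius $n$,
\[
\setD=\{\by\mid{\bm f}_i^T\by\le1,\ i=1,\ldots,N\},\qquad \|{\bm f}_i\|=1,\qquad {\bm f}_i^T{\bm f}_l=-1/n\quad(i\ne l),
\]
and $\setR_k$ becomes $\mathcal Q=\setD\cap\sqrt k\,\setB_n$.
Since $r^2-1/N\le r^2(1-1/N)$, each $\bs_i$ becomes a point of norm at most $rn$.
The perturbation moves it by at most $\epsilon$.

Let $\tilde\setP$ be the hull of the perturbed points, and let $h$ denote support functions.
As $\setB_n\subseteq\mathcal Q$, we have
\[
h_{\tilde\setP}(\bg)\ge h_{\mathcal Q}(\bg)-\epsilon\|\bg\|\ge(1-\epsilon)h_{\mathcal Q}(\bg)\qquad\text{for all }\bg.
\]
Hence $\setP=\tilde\setP/(1-\epsilon)$, which is affinely isomorphic to $\tilde\setX$, satisfies
\begin{equation}\label{eq:sandwich}
\setD\cap\sqrt\kappa\,\setB_n\subseteq\setP\subseteq\rho n\setB_n
\end{equation}
for every $0<\kappa\le k$.

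\subsection{A Gaussian Comparison}

For $u>0$ let $G(u)=\Gamma(u\setD)$. We need three facts about this function.

\begin{Fact}\label{fact:regular}
Every $n$-simplex contained in $un\setB_n$ has Gaussian measure at most $G(u)$ and volume at most $\vol(u\setD)$.
\end{Fact}

This follows from the symmetrization argument that B\"or\"oczky \cite{boroczky} used on the sphere. The proof is included in Appendix~\ref{app:regular}.

\begin{Fact}\label{fact:tail}
For every unit vector $\bw$ and all $u,t>0$,
\[
\Gamma(\{\by\in u\setD\mid\bw^T\by\ge t\})\le e^{-t^2/2}G(u).
\]
\end{Fact}

\noindent\emph{Proof:}
By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{prekopa}, the function $\bz\mapsto\Gamma(u\setD-\bz)$ is log-concave.
It is invariant under the symmetry group of $\setD$, and every orbit of that group has mean $\bzero$.
It is therefore largest at $\bz=\bzero$.
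The measure in question is at most
\[
e^{-t^2}\int_{u\setD}e^{t\bw^T\by}\,d\Gamma(\by)=e^{-t^2/2}\,\Gamma(u\setD-t\bw)\le e^{-t^2/2}G(u).\qquad\square
\]

\begin{Fact}\label{fact:ratio}
For $0<v<u$ we have $G(u)/G(v)\ge\big(\Phi(u)/\Phi(v)\big)^N$.
\end{Fact}

\noindent\emph{Proof:}
Let $\bm\xi$ be a standard Gaussian vector and $Z_i={\bm f}_i^T\bm\xi$, so that $G(u)=\Pr[\max_iZ_i\le u]$.
The variables $Y_l=Z_l+Z_1/n$, $l\ge2$, are uncorrelated with $Z_1$ and hence jointly independent of it.
The function
\[
H(z,u)=\Pr[Y_l\le u+z/n\ \text{ for all }l\ge2]
\]
is nondecreasing in $z$. Conditioning on $Z_1$ gives
\[
G(u)=\int_{-\infty}^u\varphi(z)H(z,u)\,dz\le\Phi(u)H(u,u).
\]
On the other hand, the $Z_i$ are exchangeable and almost surely distinct. Splitting according to which of them is largest gives
\[
G(u)=N\int_{-\infty}^u\varphi(z)H(z,z)\,dz.
\]
Thus $G$ is absolutely continuous, and $G'(u)=N\varphi(u)H(u,u)\ge N\varphi(u)G(u)/\Phi(u)$ almost everywhere.
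Dividing by $G$ and integrating from $v$ to $u$ proves the claim. \hfill$\square$

\begin{Prop}\label{prop:key}
Let $\kappa>0$ and $0<\rho<1$. Let $\setP$ be a polytope that satisfies \eqref{eq:sandwich} and whose boundary is a union of $K$ simplices of dimension $n-1$. Then
\begin{equation}\label{eq:key}
2K\ge\left(\frac{\Phi(u)}{\Phi(\rho u)}\right)^N,\qquad\text{where}\quad u=\sqrt{\frac{2\log(2K)}{\kappa}}.
\end{equation}
\end{Prop}

\noindent\emph{Proof:} We bound $\Gamma(u\setP)$ from both sides.

\medskip
\emph{Step 1:}
Each of the $K$ simplices is a convex subset of the boundary of dimension $n-1$, so it lies in exactly one facet.
Each facet contains at least one of them.
Hence $\setP$ has at most $K$ facets.

Let $\bg^T\by\le c$ be a facet inequality.
The set $\{\by\in\setD\mid\bg^T\by>c\}$ is convex, and by \eqref{eq:sandwich} it is disjoint from $\sqrt\kappa\,\setB_n$.
By separation, it lies in $\{\by\mid\bw^T\by\ge\sqrt\kappa\}$ for some unit vector $\bw$.
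Scaling by $u$, applying Fact~\ref{fact:tail} with $t=u\sqrt\kappa$, and summing over the facets, we get
\[
\Gamma(u\setD\setminus u\setP)\le Ke^{-u^2\kappa/2}G(u)=\tfrac12G(u).
\]
So $\Gamma(u\setP)\ge G(u)/2$.

\medskip
\emph{Step 2:}
Joining the origin to the $K$ boundary simplices covers $\setP$ by $K$ simplices contained in $\rho n\setB_n$.
By Fact~\ref{fact:regular}, $\Gamma(u\setP)\le KG(\rho u)$.
With Step 1 this gives $2K\ge G(u)/G(\rho u)$, and Fact~\ref{fact:ratio} completes the proof. \hfill$\square$

\subsection{Solving for the Number of Facets}

Let $0<\kappa\le k$, take $u$ as in \eqref{eq:key}, and put
\[
x=\rho u,\qquad m_\kappa=\kappa/\rho^2,\qquad W_\kappa=(1-\rho)N/(4m_\kappa).
\]
Then
\begin{equation}\label{eq:Kx}
\log(2K)=m_\kappa x^2/2.
\end{equation}
Let $\eta=(1-\rho)x/(1+x^2)$. We have $x+\eta\le u$ and
\[
(x+\eta)^2-x^2\le\frac{2x^2}{1+x^2}+\frac{x^2}{(1+x^2)^2}\le2,
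\]
so $\varphi\ge\varphi(x)/e$ on $[x,x+\eta]$.
Taking logarithms in \eqref{eq:key} and using $\Phi\le1$, we obtain
\[
\frac{m_\kappa x^2}{2}\ge N\big(\Phi(u)-\Phi(x)\big)\ge\frac{N(1-\rho)\,x\,e^{-x^2/2}}{e\sqrt{2\pi}\,(1+x^2)}.
\]
Since $e\sqrt{2\pi}<8$, it follows that
\begin{equation}\label{eq:xW}
x(1+x^2)e^{x^2/2}\ge W_\kappa.
\end{equation}

For Statement (a), take $\kappa=k$.
If $x^2\ge2\log W$, then $e^{x^2/2}\ge W$.
Otherwise $x(1+x^2)\le(1+2\log W)^{3/2}$, and we apply \eqref{eq:xW}.
In both cases $e^{x^2/2}\ge W/(1+2\log W)^{3/2}$, and \eqref{eq:Kx} gives the claim.

For Statement (b), choose $\kappa$ so that $m_\kappa=\min\{m,(1-\rho)N/16\}$.
Then $W_\kappa\ge4>2\sqrt e$, so \eqref{eq:xW} forces $x\ge1$.
By \eqref{eq:Kx}, $\log(2K)\ge m_\kappa/2$.

For Statement (c), ordinary volume is enough.
A uniform point $\bs$ of $\Delta$ has $\mathbb E\|\bs\|^2=2/(N+1)$, so a uniform point $\by$ of $\setD$ has $\mathbb E\|\by\|^2=n^2/(n+2)<n$.
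If $k\ge2n$, Markov's inequality and \eqref{eq:sandwich} give $\vol\setP\ge\frac12\vol\setD$.
The covering in Step 2 and Fact~\ref{fact:regular} give $\vol\setP\le K\rho^n\vol\setD$.
This completes the proof of Theorem~\ref{thm:lower}.

\section{Instances with Few Facets: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

In each case we build a polytope $\setP$ with $\setR_k\subseteq\setP\subseteq\Delta\cap r\setB_N$, cut it into few cells of simple shape, and triangulate the cells.

A subdivision of a polytope is \emph{regular} if its cells are the maximal regions on which some convex piecewise affine function is affine.
When we count the cells or simplices of a subdivision, we count the full-dimensional ones.
We use two standard results.

\begin{Fact}{\rm\cite[Sections 4.3 and 6.2]{drs}}\label{fact:pull}
\begin{itemize}
\item[(a)] Order the vertices of a regular subdivision. Triangulate every face recursively, by joining its first vertex to the triangulations of those of its facets that miss this vertex. The result, called the pulling refinement, is a regular triangulation with the same vertices.
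\item[(b)] Every triangulation without new vertices of a product of two simplices, of dimensions $q$ and $q'$, has $\binom{q+q'}{q}$ simplices.
\end{itemize}
\end{Fact}

The next proposition turns a regular triangulation into a perturbed data set. It is a standard lifting argument, and we give the proof in Appendix~\ref{app:lift}.

\begin{Prop}\label{prop:lift}
If a polytope $\setP$ with $\setR_k\subseteq\setP\subseteq\Delta\cap r\setB_N$ has a regular triangulation with $t$ simplices, then $K^\star(N,k,r)\le Nt$.
\end{Prop}

To verify $\setR_k\subseteq\setP$ we use the implication
\begin{equation}\label{eq:cs}
\bone^T\bw=1,\quad\|\bw-\bd\|^2\le\kappa\beta^2,\quad|J|=p\qquad\Longrightarrow\qquad\bw(J)\ge\frac{p-\sqrt{p\kappa}}{N}.
\end{equation}
It follows from the Cauchy--Schwarz inequality, because $\bw(J)-p/N=(\bone_J-p\bd)^T(\bw-\bd)$ and $\|\bone_J-p\bd\|^2=p(N-p)/N\le p(N-1)/N$.

\subsection{The Sharp Exponent}

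We prove Statement (a).
The idea is to mix each material only with the others in a small block.
Nonnegativity then matters in fewer than $p$ blocks at a time, so each cell is a pyramid over a polytope whose dimension is bounded in terms of $b$ and $p$ alone.

Partition $\{1,\ldots,N\}$ into blocks of sizes between $b$ and $2b$.
Let $\bm\Pi$ be the orthogonal projector that replaces each coordinate by its block average, and put
\[
a=\sqrt{k/p}<1,\qquad\bT=a{\bm I}+(1-a)\bm\Pi.
\]
The matrix $\bT$ is symmetric, nonnegative and block diagonal. It fixes $\bone$, and its eigenvalues are at least $a$.
Define
\[
\setC=\{\bw\in\Rbb^N\mid\bw(J)\ge0\text{ whenever }|J|=p\},\qquad\setP=\Delta\cap\bT\setC.
\]

\medskip
\emph{Step 1:} We check that $\setR_k\subseteq\setP$.
If $\bs\in\setR_k$ and $\bw=\bT^{-1}\bs$, then $\bone^T\bw=1$ and $\|\bw-\bd\|^2\le k\beta^2/a^2=p\beta^2$.
By \eqref{eq:cs} with $\kappa=p$, we have $\bw\in\setC$.

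\medskip
\emph{Step 2:} We cut $\setC$ into simplicial cones.
For $|J|\le p-1$, including $J=\emptyset$, let
\[
\ell_J(\bw)=-\frac{\bw(J)}{p-|J|},\qquad\psi=\max_{|I|\le p-1}\ell_I,\qquad\setC_J=\{\bw\in\setC\mid\psi(\bw)=\ell_J(\bw)\}.
\]
Fix $J$ and any $\bw\in\Rbb^N$. Put $\nu=\ell_J(\bw)$ and
\[
f(I)=(p-|I|)\nu+\bw(I)=p\nu+\sum_{i\in I}(w_i-\nu).
\]
Then $f(J)=0$, and $\bw\in\setC_J$ if and only if $f(I)\ge0$ for all $|I|\le p$.
By adding one index to $J$ or removing one, we see that this condition implies
\begin{equation}\label{eq:order}
w_i\le\nu\quad(i\in J),\qquad w_i\ge\nu\quad(i\notin J).
\end{equation}
Conversely, \eqref{eq:order} gives $f(I)\ge f(J)=0$ for all $I$.

Set $\lambda_i=(\nu-w_i)/p$ for $i\in J$ and $\lambda_i=w_i-\nu$ for $i\notin J$.
The equation $f(J)=0$ reads $\sum_{i\in J}\lambda_i=\nu$, and so
\begin{equation}\label{eq:basis}
\bw=\sum_{i\notin J}\lambda_i\be_i+\sum_{i\in J}\lambda_i(\bone-p\be_i).
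\end{equation}
As $\bw$ was arbitrary, the $N$ vectors on the right form a basis.
By \eqref{eq:order}, $\setC_J$ is the cone $\{\bm\lambda\ge\bzero\}$ that they generate.

\medskip
\emph{Step 3:} We check that $\setP\subseteq r\setB_N$.
By \eqref{eq:basis}, each point of $\setP$ is a convex combination of points of the forms
\[
\bT\be_i\qquad\text{and}\qquad\frac{\bT(\bone-p\be_i)}{N-p}=\bd-\frac{p}{N-p}(\bT\be_i-\bd),
\]
all of which have coordinate sum $1$.
Since $p\le N/2$, the second point is no farther from $\bd$ than the first, so its norm is no larger.
Finally $\bT^2=a^2{\bm I}+(1-a^2)\bm\Pi$ gives $\|\bT\be_i\|^2\le k/p+1/b\le r^2$.

\medskip
\emph{Step 4:} We count simplices.
The convex function $\psi\circ\bT^{-1}$ defines a regular subdivision of $\setP$.
Its cells are among the sets $\setP_J=\Delta\cap\bT\setC_J$, so there are at most $(N+1)^{p-1}$ of them.
In the coordinates \eqref{eq:basis}, the point $\bs=\bT\bw$ is
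\[
\bs=\Big(\sum_{i\in J}\lambda_i\Big)\bone+\sum_{i\notin J}\lambda_i\bT\be_i-p\sum_{i\in J}\lambda_i\bT\be_i.
\]
Let $U$ be the union of the blocks that meet $J$, so that $|U|\le2bp$.
For $l\notin U$, the constraint $s_l\ge0$ follows from $\bm\lambda\ge\bzero$.
For $l\in U$, it involves only the $\lambda_i$ with $i\in U$.
The cone over $\setP_J$ is thus the product of an orthant with a cone in $\Rbb^{U}$ defined by $2|U|$ inequalities.

It follows that a cell $\setP_J$ is a simplex if $J=\emptyset$, and otherwise is an iterated pyramid, with apexes $\bT\be_i$ for $i\notin U$, over a face $\mathcal F_J$ of dimension less than $2bp$ with at most $4bp$ facets.
In the pulling refinement, each simplex of $\setP_J$ is the join of all the apexes with a simplex of $\mathcal F_J$.
Every face of $\mathcal F_J$ has at most $4bp$ facets, so the recursion in Fact~\ref{fact:pull}(a) produces at most $(4bp)^{2bp}$ simplices in $\mathcal F_J$.
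Proposition~\ref{prop:lift} now gives Statement (a).

\subsection{Larger Purity Levels}

The factor $(4bp)^{2bp}$ is no longer negligible when $k$ is a power of $N$. Statements (b) and (c) use different polytopes.

For Statement (b), let $a=\sqrt{k/p}+p/N<1$ and $g=\lfloor N/p\rfloor$.
Choose disjoint index sets $I_1,\ldots,I_p$ of size $g$, let $\bz_l=\bone_{I_l}/g$, and take the Minkowski sum
\[
\setP=a\Delta+(1-a)\conv\{\bz_1,\ldots,\bz_p\}\subseteq\Delta.
\]
We have $\|a\be_i+(1-a)\bz_l\|^2\le a^2+1/g\le r^2$, so $\setP\subseteq r\setB_N$.
Given $\bs\in\setR_k$, let $J$ contain the index of one smallest coordinate of $\bs$ from each $I_l$. By \eqref{eq:cs},
\[
\sum_{l=1}^pg\min_{i\in I_l}s_i=g\,\bs(J)\ge\Big(1-\frac pN\Big)\Big(1-\sqrt{k/p}\Big)\ge1-a.
\]
So there is a $\bm\mu\ge\bzero$ with $\bone^T\bm\mu=1$ and $(1-a)\sum_l\mu_l\bz_l\le\bs$.
The difference of the two sides lies in $a\Delta$, and hence $\bs\in\setP$.

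To subdivide $\setP$, consider the pointed, full-dimensional cone in $\Rbb^{N+1}$ generated by the $N+p$ vectors $(a\be_i,0)$ and $((1-a)\bz_l,1)$.
Pulling a bounded cross-section gives a regular triangulation of this cone into at most $\binom{N+p}{N+1}\le\binom{N+p}{p}$ simplicial cones.
A combination of the generators with coefficients $\bw,\bm\mu$ lies in the affine set $\{(\bs,1)\mid\bone^T\bs=1\}$ if and only if $\bone^T\bw=\bone^T\bm\mu=1$.
Intersecting with this affine set therefore gives a regular subdivision of $\setP$.
Each of its cells is affinely isomorphic to a product of two simplices, of dimensions $q$ and $N-1-q$ with $q<p$.
By Fact~\ref{fact:pull}, pulling splits each cell into $\binom{N-1}{q}\le\binom{N+p}{p}$ simplices.
Proposition~\ref{prop:lift} gives Statement (b).

For Statement (c), note that the hypotheses force $2\le j<N$, and take the hypersimplex
\[
\setP=\{\bs\in\Delta\mid s_i\le1/j\ \forall i\}.
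\]
Its vertices are the vectors $\bone_J/j$ with $|J|=j$, which have norm $1/\sqrt j\le r$.
Every $\bs\in\setR_k$ has $\|\bs\|^2\le1/N+k\beta^2\le1/j^2$, so $\setR_k\subseteq\setP$.
A simplex spanned by vertices of $\setP$ has volume $j^{-N}|\det{\bm V}|\vol\Delta$, where ${\bm V}$ is an integer matrix whose columns sum to $j$.
Adding all other rows to the first shows that $j$ divides $\det{\bm V}$.
A pulling triangulation of $\setP$ thus has at most $j^{N-1}$ simplices, and Proposition~\ref{prop:lift} gives Statement (c).

\subsection{Proof of Corollary~\ref{cor:main}}

For the lower bounds, let $\epsilon\to0$ in Theorem~\ref{thm:lower}, so that $\rho\to r$.
If $k=o(N)$, then the limiting value $W=(1-r)r^2N/(4k)$ tends to infinity, and Theorem~\ref{thm:lower}(a) gives
\[
\log K^\star\ge(1-o(1))\frac{k}{r^2}\log\frac Nk.
\]
This proves the lower bounds in (a)--(c). The one in (d) is Theorem~\ref{thm:lower}(b).

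For the upper bound in (a), apply Theorem~\ref{thm:upper}(a) with the constants $p=\lfloor k/r^2\rfloor+1$ and $b=\lceil1/(r^2-k/p)\rceil$.
For (b) and (c), fix $\delta>0$ and let $p=\lceil(1+\delta)k/r^2\rceil$.
In case (b), Theorem~\ref{thm:upper}(a) with $b=\lceil(1+\delta)/(\delta r^2)\rceil$ gives
\[
\log K^\star\le p\log(N+1)+O(p\log p)=(1+o(1))\,p\log N.
\]
In case (c), the hypothesis of Theorem~\ref{thm:upper}(b) holds for large $N$, and
\[
\log K^\star\le\log N+2p\log\frac{e(N+p)}{p}=(2+o(1))\,p\log\frac Nk.
\]
Since $\delta$ is arbitrary, (b) and (c) follow.
The upper bound in (d) is Theorem~\ref{thm:upper}(c).

\section{Conclusion}\label{sec:conclusion}

For data in general position, mixing and spread together force the hull to have many facets.
With a fixed purity cap $r<1$, the least possible number of facets grows with exponent $k/r^2$ near the recovery threshold, and it is exponential in $N$ once $\gamma$ is a constant factor above the threshold.
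An MVIE method that runs in polynomial time on such well-spread data therefore cannot list the facets of their hull.
Three questions remain.
\begin{itemize}
\item When $k$ is a fixed power of $N$ below $1$, Corollary~\ref{cor:main}(c) leaves a factor $2$ in the exponent. What is the true constant?
\item For fixed $k$, the exponent lies between $k/r^2$ and $\lfloor k/r^2\rfloor+1$. Must it be an integer?
\item The lower bounds hold for all perturbations, whereas the upper bounds use a chosen one. How much larger must the number of facets be under independent Gaussian noise?
\end{itemize}

\appendix

\section{Proof of Fact~\ref{fact:regular}}\label{app:regular}

The Gaussian measure of $\conv\{\bv_1,\ldots,\bv_N\}$ is continuous in the vertices.
It therefore attains a positive maximum over $(un\setB_n)^N$, at some $n$-simplex $\sigma$.
Fix $i\ne j$.
Let $\mathcal H$ be the hyperplane through the origin orthogonal to $\bv_i-\bv_j$, and let $\pi$ be the orthogonal projection onto it.
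Then $\pi(\sigma)$ is an $(n-1)$-simplex.
If a point of $\pi(\sigma)$ has barycentric coordinate $\mu$ at the vertex $\pi(\bv_i)=\pi(\bv_j)$, the chord of $\sigma$ above it has length $\mu\|\bv_i-\bv_j\|$.

Slide each chord along its line until its midpoint is on $\mathcal H$.
The result is the simplex $\sigma'$ with vertices $\pi(\bv_i)\pm\frac12(\bv_i-\bv_j)$ and $\pi(\bv_l)$, $l\ne i,j$.
It lies in the ball, because the chords of the ball are centered on $\mathcal H$.
Among intervals of a given positive length, the centered one is the unique maximizer of one-dimensional Gaussian measure.
By Fubini's theorem and the maximality of $\sigma$, almost all chords were already centered, and so $\sigma=\sigma'$.

Thus the reflection in $\mathcal H$ swaps $\bv_i$ with $\bv_j$ and fixes the other vertices.
It follows that $\|\bv_i\|=\|\bv_j\|$ and $\|\bv_i-\bv_l\|=\|\bv_j-\bv_l\|$ for all distinct $i,j,l$.
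Hence $\sigma$ is regular and centered at the origin, and it is an orthogonal image of $u'\setD$ for some $u'\le u$.
This proves the Gaussian bound.
Applying that bound after scaling the simplex and the ball by $\delta$, dividing by $\delta^n$, and letting $\delta\to0$ proves the volume bound.

\section{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

Identify $\aff\Delta$ with $\Rbb^n$ so that $\bd$, an interior point of $\setP$, is the origin.
Let $\psi$ be a convex function that defines the triangulation.
As the columns of $\bS$, take the set $V$ of vertices of the triangulation that lie on the boundary of $\setP$.
Then $\conv V=\setP$, so $\bS$ is a $(k,r)$-instance.
The boundary of $\setP$ is triangulated by at most $Nt$ simplices of dimension $n-1$.
For small $\delta>0$, move each $\bv\in V$ to
\[
\bv^\delta=\frac{\bv}{1+\delta\psi(\bv)},
\]
and let $\setP^\delta$ be the hull of the moved points.

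Let $\tau$ be one of the boundary simplices. It lies in a facet hyperplane $\{\by\mid\bg^T\by=1\}$ of $\setP$, and it is a facet of a simplex $\sigma$ of the triangulation.
Let $\ell$ be the affine function that agrees with $\psi$ on $\sigma$, so that $\ell\le\psi$ on $\setP$ with equality exactly on $\sigma$.
Choose ${\bm c}$ such that ${\bm c}^T\by=\ell(\by)$ whenever $\bg^T\by=1$.
For $\bv\in V$, the inequality $(\bg+\delta{\bm c})^T\bv^\delta\le1$ is equivalent to
\[
\bg^T\bv+\delta\,{\bm c}^T\bv\le1+\delta\psi(\bv).
\]
If $\bg^T\bv<1$, this holds strictly for small $\delta$.
If $\bg^T\bv=1$, it reduces to $\ell(\bv)\le\psi(\bv)$, with equality exactly when $\bv$ is a vertex of $\tau$.
So the $n$ moved vertices of $\tau$ span a facet of $\setP^\delta$ that contains no other moved point.
The cones over these facets are the cones over the simplices $\tau$, which cover $\Rbb^n$.
Hence $\setP^\delta$ has no other facets.

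Finally, perturb the points $\bv^\delta$ into general position.
If this second perturbation is small enough, it creates no new facet.
Indeed, suppose that the same $n$ points span a facet along a sequence of perturbations tending to zero.
A limit of the facet hyperplanes supports $\setP^\delta$ and contains those $n$ points, so they are the vertices of one of the facets found above.
Both perturbations can be made arbitrarily small, and therefore $K^\star(N,k,r)\le Nt$.

\end{document}
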